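\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Rendezvous on the Line with Different Speeds and Any Number of Markers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we solve the asymmetric rendezvous game on the line, with known initial distance, when the players have speeds bounded by $v$ and $1$ and hold any number of stationary markers. The results hold for every $0<v\le1$ and the proofs use no computer. For the expected meeting time, one marker held by the slow player is as good as an unlimited supply for both players. If only the fast player has markers, one is again enough, and it helps exactly when $6v^3+6v^2>5v+3$. We also find the earliest time by which a meeting can be guaranteed. For this criterion one marker per holder is enough, but giving one to each player can be strictly better than giving any number to one of them.
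\end{abstract}

\section{Introduction}
This article deals with the asymmetric rendezvous problem of Alpern and Gal \cite{AG95}. Two players start simultaneously on a line, a known distance $D$ apart. Each faces a random direction, which he calls Forward, and neither knows on which side the other is. They may agree on distinct strategies beforehand. At unit speeds the least expected meeting time is $13D/8$ \cite{AG95}, and the earliest time by which a meeting can be guaranteed is $3D$ \cite{LA96}. The expected time for unequal speeds is found in \cite[Section 17.1]{AG03}. The symmetric problem, where both players use the same strategy, is of a different nature, see \cite{Han,Sym26}.

Markers were brought into the game by Baston and Gal \cite{BG01}. A player who finds a marker learns where his partner is, but the two still have to meet. At unit speeds, a marker at each starting point lowers the value to $3D/2$. Leone and Alpern \cite{LA18} showed by an algorithmic method that a single marker dropped at time $D/4$ gives the same value, and that one marker for each player does no better.

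The closest work is that of Leone and Cohen \cite{LC21}, who consider speeds $v\le1$ and $1$ and a single marker. They solve families of linear programs on a mesh of speeds and interpolate by monotonicity. This yields the value for $v\in[0.017,1]$ when the slow player has the marker, and for $v$ in $[0.001,0.618]\cup[0.619,0.805]\cup[0.807,0.966]$ when the fast player has it. Their programs range over paths whose velocity changes only at rendezvous times and at the dropping time.

Dropped objects have been studied in other models too. In \cite{LA16} they are gifts, whose discovery can end the game without a meeting. For identical agents with different speeds on a cycle, Feinerman, Korman, Kutten and Rodeh \cite{FKKR} show that one pebble each is as good, in the worst case, as writing everywhere, provided the speed ratio is at most $2$.

\section{Our contributions}
We keep the setting of \cite{LC21} and allow every speed $0<v\le1$ and any number of markers for each player. Our lower bounds remain valid if markers carry messages or form a continuous trail.

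If the slow player has at least one marker then, whatever the fast player holds, the least expected meeting time is
\begin{equation}\label{eq:RS}
\frac{6v^3+17v^2+19v+6}{(1+v)^3(3+v)}\,D
\end{equation}
(Theorem \ref{th:slow}). If only the fast player has markers, it is
\begin{equation}\label{eq:RF}
\min\left\{\frac{v^2+4v+2}{(1+v)^2},\ \frac{4v^2+7v+2}{(1+v)^3},\ \frac{6v^2+13v+5}{(1+v)^2(1+3v)}\right\}D
\end{equation}
(Theorem \ref{th:fast}). These expressions, and the strategies that attain them, appear in \cite{LC21}, where the sum of the four rendezvous times is displayed in place of their mean. What is new is the matching lower bound. It covers the speeds left out in \cite{LC21}, assumes nothing about the shape of the paths, and shows that all further markers are useless. Already at $v=1$ it extends \cite{LA18} from one marker per player to an unlimited supply.

The last rendezvous time is mentioned in \cite{LC21} as another possible objective. We determine its optimum for every speed and every nonempty supply of markers (Theorem \ref{th:last}).

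\section{Problem formulation}
We choose units in which $D=1$ and the two maximal speeds add up to $1$. A time $t$ then stands for $Dt/(1+v)$ in the original units. Put
\[
\delta=\frac{1-v}{1+v}\in[0,1),\qquad \lambda=\frac2{1+\delta}=1+v\ \ge\ 2-2\delta .
\]
Player I (he) has maximal speed $a=(1-c)/2$ and player II (she) has maximal speed $b=(1+c)/2$. Thus $c=\delta$ if I is the slow player and $c=-\delta$ if he is the fast one.

As in \cite{AG95} there are four equally likely \emph{configurations} $e=(\sigma,\tau)\in\{+,-\}^2$. The \emph{side} $\sigma$ is $+$ if I initially faces II, and the \emph{heading} $\tau$ is $+$ if II initially faces I. The rendezvous time in configuration $e$ is $T_e$, and we may assume it is finite. We write
\[
\Sigma=\sum_eT_e,\qquad W=\max_eT_e ,
\]
so that the expected meeting time in the original units is $D\Sigma/(4(1+v))$.

A marker stays where it is dropped, and a player perceives only what is at his own position. Let $f$ and $g$ be the paths that I and II would follow if alone on the line, measured from their starting points in their Forward directions. They vanish at $0$ and have Lipschitz constants $a$ and $b$. Besides the speed limits, the lower bounds use only the following property.
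\begin{quote}
A player follows this path at least until he first stands on a point that his partner has visited. If the partner has no marker, he follows it until they meet.
\end{quote}
Randomized strategies are covered by conditioning on the random choices.

The values of $\Sigma$ that will occur are
\begin{gather*}
S=\frac{24+\delta-\delta^3}{2+\delta},\qquad F=\frac{24-2\delta-2\delta^2}{2-\delta},\\
N_1=6-2\delta+4\lambda,\qquad N_2=13-4\delta-\delta^2,\qquad N=\min(N_1,N_2).
\end{gather*}
Here $S$ corresponds to \eqref{eq:RS}, and $N_1,N_2,F$ to the three terms of \eqref{eq:RF}. We have
\begin{equation}\label{eq:order}
S\le12-4\delta\le N\le13-4\delta,\qquad F\ge12 .
\end{equation}
Indeed $12-4\delta$ exceeds $S$ by $\delta(1-\delta)(3-\delta)/(2+\delta)$, while $N_1$ and $N_2$ exceed $12-4\delta$ by $\lambda(1-\delta)^2$ and $1-\delta^2$.

We measure what a player has lost by not running in the right direction from the start:
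\[
u_\sigma(t)=at-\sigma f(t),\qquad w_\tau(t)=bt-\tau g(t).
\]
These four functions are nonnegative and nondecreasing, a fact we use without comment. They satisfy $u_++u_-=(1-c)t$ and $w_++w_-=(1+c)t$. We call $t$ a \emph{$(\sigma,L)$-time} if
\[
t\ge L+u_\sigma(t).
\]
This says that at time $t$ the path $f$ is at or beyond a point that starts at distance $L$ on side $\sigma$ and approaches at speed $b$. The property is preserved when $L$ decreases.

\begin{proposition}\label{pr:basic}
\begin{enumerate}
\item[(a)] If $\sigma f(z)=x$ then $u_{-\sigma}(z)=u_\sigma(z)+2x$. If $x\ge0$ and $f$ has taken both values $\pm x$ by time $t$, then both of $u_\pm(t)$ are at least $2x$, one is at least $4x$, and $(1-c)t\ge6x$.
\item[(b)] If $t$ is a $(\sigma,L)$-time then $u_{-\sigma}(t)\ge L-ct$.
\item[(c)] If $t$ is a $(\sigma,L)$-time, $t'$ is a $(-\sigma,L')$-time and $\mu=\min(t,t')$, then
\[
\max(t,t')\ge L+L'-c\mu,\qquad t+t'\ge L+L'+(1-c)\mu .
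\]
\end{enumerate}
The same holds for player II, with $g,w,-c$ in place of $f,u,c$.
\end{proposition}
\begin{proof}
The identity in (a) follows from the definition. Applying it at the two visits, in their order, gives the rest of (a). For (b), $u_{-\sigma}(t)=(1-c)t-u_\sigma(t)\ge(1-c)t-(t-L)$. For (c), apply (b) to the earlier of the two times.
\end{proof}

\section{The problem without marker}\label{sec:none}
We first recall the two strategy pairs of \cite[Section 17.1]{AG03}, see also \cite{LC21}. Let I be slow. Player II goes Forward until a time $Q$ and Backward afterwards. In the first pair I rests until $Q$, and $P=Q=\lambda$. In the second he goes Forward until $P=1$ and Backward until $Q=2-\delta$. In both he then goes Forward until time $2+Q$ and turns. Here and below, motion is at full speed. The rendezvous times are
\[
P,\qquad Q,\qquad 2+Q,\qquad 2-2\delta+(2+\delta)Q ,
\]
and their sum is $N_1$ or $N_2$ respectively. It is shown in \cite{AG03} that $N$ is the least value of $\Sigma$ without markers.

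The next inequality will show that many ways of using markers do not beat $N$.

\begin{proposition}\label{pr:N}
Let $c=\pm\delta$ and let $P,Q,Y,Z$ be real numbers with
\begin{gather*}
1\le P\le Q,\qquad Q\ge2-cP,\\
Y\ge\max\{0,\,2+c(Q-P)\},\qquad Z\ge\min\{1-cP,\,1-cQ\}.
\end{gather*}
Then $\Phi=P+Q+(3-c)(1+Y)+(1-c)Z\ge N$.
\end{proposition}
\begin{proof}
Let $c=\delta$. Substituting $Y\ge2+\delta(Q-P)$ and $Z\ge1-\delta Q$ gives
\[
\Phi\ge10-4\delta+(1-3\delta+\delta^2)P+(1+2\delta)Q .
\]
The region $\Omega=\{1\le P\le Q,\ Q\ge2-\delta P\}$ has vertices $(\lambda,\lambda)$ and $(1,2-\delta)$, and unbounded edges with directions $(1,1)$ and $(0,1)$. The right-hand side increases in both directions, and equals $N_1$ and $N_2$ at the vertices.

Let $c=-\delta$. Then $Z\ge1+\delta$ and $Y\ge(1-\delta)(2+\delta-\delta Q)$, whatever the sign of the last factor. After substitution $Q$ has coefficient $1-\delta(1-\delta)(3+\delta)\ge0$. From $P\ge1$ and $Q\ge2+\delta$ we get $\Phi\ge13-3\delta-2\delta^2+3\delta^3+\delta^4\ge N_2$.
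\end{proof}

\section{Solution of the problem when the slow player has a marker}\label{sec:slow}
We describe the strategies of \cite{LC21}, which for $v=1$ go back to \cite{LA18}. Player I has the marker, and we treat both signs of $c$ at once. Put
\[
x_0=\frac{1-c}{4+2c},\qquad L_0=3-2x_0,\qquad t_1=1+2x_0=\frac{3x_0}a=\frac{1-x_0}b .
\]
Player II goes Forward until $t_1$. If she is then at the marker she continues, and otherwise she turns for good. Player I goes to $-x_0$, drops the marker, and reaches $x_0$ at the first rendezvous time $t_1$. He turns, and the second rendezvous occurs at time $t_2$ at the point $cx_0$. From there he goes Forward if he is the slow player and Backward if he is the fast one, and he turns again at the third rendezvous. The times are
\[
t_2=2-ct_1,\qquad
t_3=\begin{cases}1+L_0-ct_2,&\text{I slow},\\ 1+L_0-ct_1,&\text{I fast},\end{cases}
\qquad t_4=2L_0-ct_3 .
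\]
The sum of the four times is $S$ when I is slow and $F$ when I is fast.

\begin{proposition}\label{pr:M}
Let $0\le x\le1$ and $L=3-2x$, and suppose that $f$ has taken both values $\pm x$ by time $\theta$. For each side $\sigma$ take a $(\sigma,1)$-time and a $(\sigma,L)$-time, all four at least $\theta$. Their sum is at least $S$ if $c=\delta$, and at least $\min(F,13)$ if $c=-\delta$.
\end{proposition}
\begin{proof}
If on some side the $L$-time is earlier than the $1$-time, replace the latter by the former. Let $t_1\le t_2$ be the $1$-times and $t_3\le t_4$ the $L$-times. Proposition \ref{pr:basic} gives
\begin{gather*}
t_1\ge h(x):=\max\Bigl\{1+2x,\frac{6x}{1-c}\Bigr\},\qquad t_2\ge\max\{2-ct_1,\,1+4x\},\\
t_3\ge3,\qquad t_3+t_4\ge2L+(1-c)t_3 .
\end{gather*}

Suppose $t_3<t_2$, so that these two times belong to opposite sides. If $c=\delta$, then $t_2\ge\max\{3,1+4x\}\ge2+2x$, and the sum is at least $12-3\delta\ge S$. If $c=-\delta$, then $t_1\ge6x-6\delta$ and $t_2\ge1+L+3\delta$, and the sum is at least $6x+4+3L=13$.

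Suppose $t_3\ge t_2$. One of $t_1,t_2$ belongs to the side opposite to $t_3$. Hence $t_3\ge1+L-\delta t_2$ if $c=\delta$, and $t_3\ge1+L+\delta t_1$ if $c=-\delta$. We substitute in turn the bounds for $t_3+t_4$ and $t_3$, then $t_2\ge2-ct_1$ and $t_1\ge h(x)$. Each is used with a positive coefficient, so the sum is at least
\begin{align*}
&(1-\delta)(1+\delta^2)h(x)+12-6\delta+2\delta^2-(6-2\delta)x&&\text{if }c=\delta,\\
&(1+\delta)^2h(x)+12+4\delta-(6+2\delta)x&&\text{if }c=-\delta .
\end{align*}
Both functions are affine on each side of $x_0$ and decrease to its left. To its right their slopes are $2\delta+6\delta^2\ge0$ and $4\delta\ge0$. Their values at $x_0$ are $S$ and $F$.
\end{proof}

We now prove that $\Sigma\ge S$ even if both players have unlimited markers. By \eqref{eq:order}, any of the bounds $12-4\delta$, $N$ or $\min(F,13)$ is enough.

Let $M_\sigma(t)=\max_{[0,t]}\sigma f$ and $K_\tau(t)=\max_{[0,t]}\tau g$. In configuration $e=(\sigma,\tau)$, the intervals visited by the players first touch at the first time $s_e$ with $M_\sigma+K_\tau=1$. Put $m_e=M_\sigma(s_e)$ and $n_e=K_\tau(s_e)=1-m_e$. Let $i_e$ be the first time with $\sigma f=m_e$ and $j_e$ the first time with $\tau g=n_e$, so that $s_e=\max(i_e,j_e)$. Finally, let $p_e$ be the first time at which I stands on a point that II has visited, and define $q_e$ likewise for II. Then $s_e\le p_e,q_e\le T_e$, and
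\begin{equation}\label{eq:pq}
\begin{aligned}
p_e&\ge1+u_\sigma(p_e)+w_\tau(j_e),\\
q_e&\ge1+u_\sigma(i_e)+w_\tau(q_e),\\
T_e&\ge1+u_\sigma(p_e)+w_\tau(q_e).
\end{aligned}
\end{equation}
Indeed, at time $p_e$ player I has advanced $ap_e-u_\sigma(p_e)$ towards II. Until then she has never advanced more than $n_e+b(p_e-j_e)=bp_e-w_\tau(j_e)$. These two amounts add up to at least $1$, which is the first line. The second is symmetric. For the third, the advances at time $T_e$ are at most $aT_e-u_\sigma(p_e)$ and $bT_e-w_\tau(q_e)$.

Number the configurations so that $s_1\le s_2\le s_3\le s_4$. If $M_\sigma+K_\tau\ge1$ and $M_{-\sigma}+K_{-\tau}\ge1$, then one of the two other sums is at least $1$ as well. So we can take configurations $1$ and $2$ to differ in exactly one sign. After changing the signs of $f,g$ and exchanging the names of the players if necessary, $1=(+,+)$ and $2=(-,+)$. Because of this exchange, \emph{both signs of $c$ must be considered}.

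Put $x=m_2\in[0,1]$. Since $n_1\le n_2$ we have $m_1\ge x$. Thus $f$ has taken both values $\pm x$ by time $\max(i_1,i_2)\le s_2$. Configurations $3$ and $4$ have heading $-$ and opposite sides, and
\[
j_3\le j_4,\qquad w_-(j_2)=w_+(j_2)+2-2x .
\]
When $p_1<i_2$ we write $X=u_-(i_2)$. As $i_1\le p_1$, Proposition \ref{pr:basic}(a,b) then gives
\begin{equation}\label{eq:X}
X\ge\max\{2x,\,1-cp_1\},\qquad u_\pm(t)\ge X\quad\text{for }t\ge i_2 .
\end{equation}

\medskip\noindent\textbf{Case 1: $j_2\le j_3$ and $p_1\ge i_2$.}
By \eqref{eq:pq}, Proposition \ref{pr:M} applies to $p_1,\dots,p_4$ with $\theta=\max(i_1,i_2)$.

\medskip\noindent\textbf{Case 2: $j_2\le j_3$ and $p_1<i_2$.}
Suppose first that $q_2\le j_3$. Put $P=p_1$, $Q=q_2>P$ and $Y=w_-(Q)$. By \eqref{eq:pq}, $Q\ge1+X+w_+(Q)$. Hence $Q\ge2-cP$ and $Y\ge1+X+cQ\ge2+c(Q-P)$. The times $p_3,p_4$ are $(\pm,1+Y)$-times, each at least $1+Y+X$, so
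\[
p_3+p_4\ge(3-c)(1+Y)+(1-c)X .
\]
Proposition \ref{pr:N} with $Z=X$ gives $\Sigma\ge N$.

Suppose now that $q_2>j_3$. Put $Y=w_-(j_2)$, so that $X+Y\ge2$, and let $e=(-,-)$ and $e'=(+,-)$. We have $w_+(q_2)\ge w_+(j_3)\ge w_-(j_3)\ge Y$, and $i_e\ge i_2$ because $m_e\ge m_2$. By \eqref{eq:pq} and \eqref{eq:X}, each of $q_2,q_e,p_e,p_{e'}$ is at least $1+X+Y\ge3$. Summing the last line of \eqref{eq:pq},
\begin{align*}
\Sigma&\ge4+u_-(p_2)+w_-(q_{e'})+\bigl[u_-(p_e)+u_+(p_{e'})\bigr]+\bigl[w_+(q_2)+w_-(q_e)\bigr]\\
&\ge4+X+Y+3(1-c)+3(1+c)\ge12 .
\end{align*}

\medskip\noindent\textbf{Case 3: $j_3<j_2$.}
Here $s_3=i_3$. Let $\rho$ be the side of configuration $3$, and put $n=n_3$ and $Z=u_\rho(i_3)\ge2x$. Then $u_{-\rho}(i_3)=Z+2-2n$ and $w_-(j_2)\ge2n+2-2x$. So \eqref{eq:pq} gives
\begin{equation}\label{eq:early}
T_3\ge3+Z-2x+2n,\qquad T_4\ge5+Z-2x .
\end{equation}
It suffices to show that $H=p_1+p_2+2Z-4x+2n$ is at least $4-4\delta$. If $c\ge1/3$, then $H\ge p_1+p_2\ge3-c\ge4-4\delta$ by Proposition \ref{pr:basic}(c). So let $c<1/3$, that is, $a>1/3$.

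If $p_1<i_2$, then $Z\ge X\ge2x$ and $p_2\ge i_2=(X+x)/a$. Therefore
\[
H\ge p_1+\frac{X+x}a+\frac{X-2x}{2a}=p_1+\frac{3X}{1-c}.
\]
For $c\le0$ we have $X\ge1-c$, so $H\ge4$. For $0<c<1/3$ we get $H\ge p_1+3(1-cp_1)\ge4-3c$.

If $p_1\ge i_2$, Proposition \ref{pr:basic}(a,c) gives $p_1,p_2\ge1+2x$ and $p_1+p_2\ge2+6x$. Let $p$ be the one of $p_1,p_2$ that belongs to side $-\rho$. If $p\ge i_3$, then $p\ge3+Z-2n$ and $H\ge4$. Otherwise $Z\ge1-cp$ by Proposition \ref{pr:basic}(b). For $p\le2$ this gives $H\ge2+2Z\ge4-4\delta$. For $p>2$ it gives $H\ge1+p+Z\ge2+(1-c)p\ge4-2\delta$.

\medskip
The three cases are exhaustive, and we have proved the following.

\begin{theorem}\label{th:slow}
Let $0<v\le1$. Suppose that the slow player has at least one marker and the fast player has any number, unlimited supplies included. Then the least expected meeting time is \eqref{eq:RS}. It is attained with a single marker, dropped by the slow player at time $D/(3+v)$.
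\end{theorem}

\section{Solution of the problem when only the fast player has markers}\label{sec:fast}
The strategies above attain $N$ and $F$, so we must prove $\Sigma\ge\min(N,F)$. Let I have unlimited markers and II none. The preliminaries are valid for both signs of $c$ and will be used again in Section \ref{sec:last}.

Player I now follows $f$ until $T_e$. Player II follows $g$ until the first time $q_e$ with $\tau g+M_\sigma=1$. Put $x_e=M_\sigma(q_e)\ge0$, let $z_e$ be the first time with $\sigma f=x_e$, and put $L_e=1+w_\tau(q_e)=x_e+bq_e\ge1$. Then
\begin{equation}\label{eq:one}
z_e\le q_e\le T_e,\qquad q_e\ge L_e+u_\sigma(z_e),\qquad T_e\ge L_e+u_\sigma(T_e).
\end{equation}
The middle inequality holds because $u_\sigma(z_e)\le aq_e-x_e$, and the last is proved like \eqref{eq:pq}.

Write $e\to e'$ if $e$ and $e'$ have opposite headings and $q_e\le q_{e'}$. In that case $L_{e'}\ge\Lambda_e$, where $\Lambda_e=1+w_{-\tau}(q_e)$ satisfies
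\begin{equation}\label{eq:Lam}
\Lambda_e=L_e+2-2x_e=2+(1+c)q_e-L_e\ge2+cL_e+(1+c)u_\sigma(z_e).
\end{equation}

We renumber the configurations. Those on side $+$ are $1$ and $2$, with $1\to2$. Those on side $-$ are $3$ and $4$, with $3\to4$. Since $q_1$ is the first time with $M_++|g|=1$, we have $x_1\le1$, and likewise $x_3\le1$. Hence $L_1\le L_2$ and $L_3\le L_4$. We may therefore replace $T_1$ by $\min(T_1,T_2)$ and $T_3$ by $\min(T_3,T_4)$ without losing \eqref{eq:one}. One of the following holds:
\begin{itemize}
\item[(A)] $e\to1$ for some $e\in\{3,4\}$;
\item[(B)] $1\to4$ and $3\to2$;
\item[(C)] $e\to3$ for some $e\in\{1,2\}$.
\end{itemize}
Indeed, if (A) and (C) fail, then $1$ and $3$ have the same heading, $q_4>q_1$ and $q_2>q_3$.

Now let $c=-\delta$. From \eqref{eq:Lam} we get $L_2\ge2-\delta L_1$ and $L_4\ge2-\delta L_3$, so that $L_2,L_4\ge\lambda$. By symmetry assume $T_1\le T_3$. Then $T_1$ is the smallest of the four times.

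\medskip\noindent\textbf{Case A.}
As $z_e\le T_1$, we have $T_1\ge L_1+2x_e\ge L_e+2\ge3$. Proposition \ref{pr:basic}(c) gives $T_2+T_4\ge2\lambda+3(1+\delta)$. Thus $\Sigma\ge13-\delta\ge N$.

\medskip\noindent\textbf{Case B.}
With $x=\min(x_1,x_3)$ we have $L_2,L_4\ge3-2x$. If $z_3\le T_1$, Proposition \ref{pr:M} with $\theta=T_1$ gives $\Sigma\ge\min(F,13)$.

Otherwise put $P=T_1$, $Q=q_3>P$, $Y=\Lambda_3-1\ge0$ and $Z=u_-(z_3)\ge1+\delta P$. Since $Q\ge L_3+Z$, we get $Q\ge2+\delta P$ and
\[
Y=1+(1-\delta)Q-L_3\ge1+Z-\delta Q\ge2-\delta(Q-P).
\]
The times $T_2,T_4\ge z_3$ are $(\pm,1+Y)$-times, and both of $u_\pm(z_3)$ are at least $Z$. So each of $T_2,T_4$ is at least $1+Y+Z$, and $T_2+T_4\ge(3+\delta)(1+Y)+(1+\delta)Z$. As $T_3\ge Q$, Proposition \ref{pr:N} gives $\Sigma\ge N$.

\medskip\noindent\textbf{Case C.}
Here $L_3\ge2-\delta L_2$ by \eqref{eq:Lam}. If $k\in\{1,2\}$ and $z_3\le T_k$, then $T_k\ge L_k+2x_3$. Together with $L_4\ge\Lambda_3$ this shows that
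\begin{equation}\label{eq:trade}
z_3\le T_k\quad\Longrightarrow\quad T_k+L_4\ge L_k+L_3+2 .
\end{equation}
We distinguish three positions of $T_2$.

\smallskip\emph{(i) $T_2\le z_3$.}
Put $P=L_1$, $Q=L_2$, $Z=L_3-1\ge1-\delta Q$ and $Y=u_-(T_2)$. By Proposition \ref{pr:basic}(b), $Y\ge(1+\delta)Q\ge2+\delta(Q-P)$. By \eqref{eq:Lam}, $L_3+L_4\ge2+(1-\delta)(L_3+Y)$. Hence
\[
T_3+T_4\ge L_3+L_4+2Y\ge(3-\delta)(1+Y)+(1-\delta)Z .
\]
Also $T_1+T_2\ge P+Q$. Proposition \ref{pr:N}, applied with parameter $+\delta$, gives $\Sigma\ge N$.

\smallskip\emph{(ii) $z_3<T_2\le T_3$.}
We still have $T_3+T_4\ge L_3+L_4+2(1+\delta)L_2$. By \eqref{eq:trade},
\[
\Sigma\ge L_1+(3+2\delta)L_2+2L_3+2\ge L_1+3L_2+6 .
\]
The point $(L_1,L_2)$ lies in the region $\Omega$ from the proof of Proposition \ref{pr:N}. Evaluating at its vertices gives $\Sigma\ge\min(6+4\lambda,\,13-3\delta)\ge N$.

\smallskip\emph{(iii) $T_3<T_2$.}
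Proposition \ref{pr:basic}(c) gives
\[
T_3\ge L_1+L_3+\delta T_1,\qquad T_2\ge L_2+L_3+2\delta,\qquad T_4\ge1+\delta+L_4 .
\]
Moreover $L_2+L_3\ge2+(1-\delta)\lambda=2\lambda$. With $\mu=\min(T_2,T_4)$ we obtain
\begin{gather*}
\Sigma\ge(1+\delta)T_1+L_1+L_2+L_3+L_4+(1+\delta)\mu,\\
(1+\delta)\mu\ge\min\{4+2\delta,\ (1+\delta)^2+(1+\delta)L_4\}.
\end{gather*}
If $z_3>T_1$, then $u_-(z_3)\ge1+\delta$, and \eqref{eq:Lam} with $L_3\le L_4$ gives $(1+\delta)L_4\ge3-\delta^2$. In particular $L_4\ge3-3\delta$, and
\[
\Sigma\ge(1+\delta)+1+(4-4\delta)+(3-3\delta)+(4+2\delta)=13-4\delta\ge N .
\]
If $z_3\le T_1$, we use \eqref{eq:trade} and $(1+\delta)\mu\ge3+2\delta$ to get $\Sigma\ge7+3\delta+L_2+2L_3$. Now $L_2+2L_3\ge6-6\delta$. This is clear for $\delta\ge1/2$, and for $\delta<1/2$ it follows from $L_2+2L_3\ge4+(1-2\delta)L_2$ and $L_2\ge2-2\delta$. Thus $\Sigma\ge13-3\delta\ge N$.

\medskip
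The least value of $\Sigma$ is therefore $\min(N_1,N_2,F)$. To compare the three terms, note that
\[
N_1-N_2=\frac{(1-\delta)(1-4\delta-\delta^2)}{1+\delta},\qquad
F-N_2=\frac{-2+19\delta-4\delta^2-\delta^3}{2-\delta}.
\]
Each changes sign once in $[0,1)$, the first at $\sqrt5-2$ and the second near $0.1078$. Returning to the variable $v$, we have proved the following.

\begin{theorem}\label{th:fast}
Let $0<v\le1$. Suppose that the slow player has no marker and the fast player has at least one, an unlimited supply included. Then the least expected meeting time is \eqref{eq:RF}, and one marker suffices. Let $v_*\approx0.8054$ be the positive root of $6v^3+6v^2-5v-3$. The minimum in \eqref{eq:RF} is the first term for $v\le(\sqrt5-1)/2$, the second for $(\sqrt5-1)/2\le v\le v_*$, and the third for $v\ge v_*$.
\end{theorem}

Comparing with Section \ref{sec:none}, these markers lower the value exactly when $v>v_*$.

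\section{Solution of the problem for the last rendezvous time}\label{sec:last}
We now minimize $W$. In this section $x_0$ and $L_0$ are taken at $c=\delta$, so that
\begin{equation}\label{eq:L0}
L_0=3-2x_0=1+(1+\delta)(1+2x_0)=\frac{9+v}{3+v},\qquad 2L_0\le5+2\delta .
\end{equation}

If the slow player I has a marker, the players act as in Section \ref{sec:slow}, except that after $t_1$ he returns to his starting point and stays there. He is back by time $2$, and $W=L_0/b=\lambda L_0$.

If the slow player rests while the fast one searches both sides, then $W=3\lambda$. When the fast player I has a marker, they can also achieve $W=5$. Player I drops it at $1-3b/2$, turns, reaches $-1$ at time $3$, and turns again. Player II goes Forward until time $3/2$ and turns unless she is at the marker. Both configurations on side $-$ end by time $3$. In the other two, the players are at that time at distance at most $2$ and approaching each other.

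If both have a marker, each goes Forward until time $1$, drops it, and goes Backward until time $3$. Each then turns unless standing on the partner's marker. The rendezvous times are $1$, $3$, $3+2a$, $3+2b$, so $W=4+\delta$. At equal speeds these dropping times and final times occur in a gift game \cite[Theorem 4]{LA16}.

We show that the best available of these strategies is optimal.

\medskip\noindent\textbf{Only player I has markers.}
We use the preliminaries of Section \ref{sec:fast}, but now use the symmetry to assume $z_1\le z_3$. Then $X=u_-(z_3)\ge2x_1$. With $\mu=\min(T_2,T_4)$ we have
\[
\Lambda_1\ge L_1+2-X,\qquad \Lambda_3\ge2+cL_3+(1+c)X,\qquad W\ge L_2+L_4-c\mu .
\]

Let $c=\delta$. Since $\mu\le W$, the bound $W\ge\lambda L_0$ follows from $L_2+L_4\ge2L_0$, which we now prove. In case (B), both $L_2$ and $L_4$ are at least $\max\{3-X,\,1+(1+\delta)(1+X)\}$, which is at least $L_0$ by \eqref{eq:L0}. In cases (A) and (C), one of $L_1,L_3$ is at least $2$ by \eqref{eq:Lam}. Then $L_2+L_4\ge4+L_1+\delta L_3\ge5+2\delta$.

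Let $c=-\delta$. If $T_2<z_3$, then $X\ge(1+\delta)L_2\ge2$. As $(1+\delta)L_4\ge2+(1-\delta)X$, we get $T_4\ge L_4+X\ge\lambda(1+X)\ge3\lambda$. Otherwise $\mu\ge z_3$. Since $\Lambda_3=2+bq_3-x_3\ge2+X-\delta z_3$, we get $W\ge\Lambda_1+\Lambda_3+\delta\mu\ge5$.

\medskip\noindent\textbf{Both players have markers.}
We use the notation and numbering of Section \ref{sec:slow} and prove $W\ge\min(\lambda L_0,4+\delta)$. If $j_3<j_2$, then $W\ge5$ by \eqref{eq:early}. So let $j_2\le j_3$, and put $\ell_e=1+w_-(j_e)\ge3-2x$ for $e=3,4$. Then $p_3,p_4\ge3$ and
\[
W\ge\ell_3+\ell_4-c\min(p_3,p_4).
\]

If $c=-\delta$, this gives $W\ge6-4x+3\delta$. Proposition \ref{pr:basic}(a) gives $W\ge(3-2x)+4x$. Adding the first bound to twice the second yields $W\ge4+\delta$.

If $c=\delta$, we are done as soon as $\ell_3+\ell_4\ge2L_0$, so assume $x>x_0$. Choose $k\in\{1,2\}$ with $i_k=\max(i_1,i_2)$, and let $\sigma$ be its side. Put $X=u_\sigma(i_k)\ge2x$ and $q=q_k$. By \eqref{eq:pq}, $q\ge1+X+w_+(q)$, and hence $w_-(q)\ge1+2x+\delta q$.

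If $q\le j_3$, then $\ell_3,\ell_4\ge1+(1+\delta)(1+2x)\ge L_0$. If $q>j_e$ for some $e\in\{3,4\}$, then $w_+(q)\ge w_-(j_e)+2n_e$, so $q\ge3+2n_e$. For $j_3<q\le j_4$ this gives $\ell_3+\ell_4\ge5+3\delta\ge2L_0$.

It remains to treat $q>j_4$. With $m=m_4\le m_3$ we have $W\ge q\ge5-2m$. For $e\in\{3,4\}$, of side $\rho$, put $U_e=u_\rho(i_e)$. By \eqref{eq:pq} and Proposition \ref{pr:basic}(c) for player II,
\begin{equation}\label{eq:WU}
q_e\ge3-2x+U_e,\qquad W\ge2+X+U_e+\delta\min(q,q_e).
\end{equation}
The configuration $e\in\{3,4\}$ on side $\sigma$ has $i_e\ge i_k$, so $U_e\ge X$ and $W\ge2+2X+3\delta$. Thus $W\ge4+\delta$ if $m\le a$ or $X\ge2a$.

Otherwise $X<2a<2m$. The configuration $e'\in\{3,4\}$ on side $-\sigma$ has $u_\sigma(i_{e'})\ge2m>X$, so $i_{e'}>i_k$. Hence both of $u_\pm$ are at least $2x$ at time $\min(i_3,i_4)$. By Proposition \ref{pr:basic}(a), the configuration with the later of $i_3,i_4$ has $U_e\ge2x+2m$. Now \eqref{eq:WU} gives
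\[
W\ge2+4x+2m+\delta\min(5-2m,\,3+2m).
\]
The right-hand side increases with $x$ and $m$. At $x=x_0$ and $m=a$ it equals $4+\delta+4x_0-(1-\delta)^2$, which is at least $4+\delta$ because $(1-\delta)(2+\delta)\le2$.

\medskip
In the original units, this proves our last result.

\begin{theorem}\label{th:last}
Let $0<v\le1$. The earliest time by which the players can guarantee a meeting is
\begin{align*}
&\min\Bigl\{3,\ \frac5{1+v}\Bigr\}D&&\text{if only the fast player has markers},\\
&\frac{9+v}{3+v}\,D&&\text{if only the slow player has markers},\\
&\min\Bigl\{\frac{9+v}{3+v},\ \frac{5+3v}{(1+v)^2}\Bigr\}D&&\text{if both have markers}.
\end{align*}
In each case one marker per holder attains this time, and an unlimited supply does not improve it.
\end{theorem}

The two criteria thus behave differently. Once the slow player has a marker, giving one to the fast player never lowers the expected time. It does lower the guaranteed time when $v^3+8v^2+5v>6$, that is, for $v$ above approximately $0.594$. At equal speeds the guaranteed time drops from $5D/2$ to $2D$.

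\end{document}
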